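\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\innprod}[2]{\langle #1,#2\rangle}

\begin{document}

\title{At which weights is a Bures--Wasserstein barycentre injective?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterise the functions that arise as the dimension of the kernel of the Bures--Wasserstein barycentre of finitely many fixed injective covariance operators, viewed as a function of the weights. For two operators this dimension is the same at all positive weights. For three or more, the positive weights at which injectivity fails can form any $F_\sigma$ set, for instance a single point, a Cantor set, or the set of all rational weights.
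\end{abstract}

\section{Introduction}
The Wasserstein barycentre of \citet{agueh} averages probability measures $\mu_1,\dots,\mu_n$ according to weights $w_1,\dots,w_n$. For centred Gaussian measures the average is again centred Gaussian, and one obtains a weighted mean $\Sigma_w$ of the covariances $S_1,\dots,S_n$, called their Bures--Wasserstein barycentre. If the $S_i$ are invertible matrices, then so is $\Sigma_w$, whatever the weights \citep{agueh,bhatia}.

\citet{mpz} developed the theory for covariance operators on a separable Hilbert space, and conjectured that injectivity is likewise inherited by the barycentre. Injectivity was originally sought in order to obtain optimal maps from the barycentre, whose existence was later established by other means \citep{mpz2}, and it also enters the large sample theory of \citet{santoro}. The conjecture was disproved by \citet{zemel}, who showed that every covariance with infinite-dimensional image is the barycentre of injective ones.

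That construction runs backwards: it starts from the barycentre and deforms it by maps that average to the identity. The example is therefore tuned to one vector of weights, and it is natural to ask whether the kernel is still there when the $S_i$ are kept and the weights are changed. In other words, is non-injectivity a property of the operators being averaged, or an accident of the weights? The question has a statistical side, because the empirical barycentres of a random covariance with finitely many values are barycentres of the same operators with perturbed weights.

We are not aware of previous work on this question. The closest results concern singular matrices: \citet{thanwerdas} show that the rank is constant in the interior of a minimising geodesic, and \citet{yun}, who also describe the geodesics between degenerate Gaussian measures on a Hilbert space, bound the rank of a barycentre of matrices from below by the ranks of the inputs. These results might suggest that the dimension of the kernel depends only on which weights are nonzero.

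We show that this is so for two operators, and that from three operators on there is no constraint beyond the one forced by continuity of $w\mapsto\Sigma_w$. The outcome is a necessary and sufficient condition on the function $w\mapsto\dim\ker\Sigma_w$ on the whole closed simplex. It resembles the description of point spectra as $F_\sigma$ sets \citep{dixmier}. In addition, the barycentre itself can be prescribed at one weight, as in \citet{zemel}.

\textbf{Notation}. Throughout, $H$ is a real Hilbert space with orthonormal basis $e_0,e_1,\dots$ and identity $\I$, and a covariance is a nonnegative self-adjoint trace-class operator. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms, $xy^*$ for the operator $h\mapsto\innprod yhx$, and $\hat x=x/\|x\|$. The simplex of weights is $\Delta=\{w\in[0,1]^n:\sum w_i=1\}$. Its open faces are $\Delta_F=\{w\in\Delta:w_i>0\text{ if and only if }i\in F\}$; these are vertices when $|F|=1$ and open edges when $|F|=2$. A barycentre with weights $w$ is a covariance minimising $\sum_iw_i\Pi^2(\cdot,S_i)$, where
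\[
\Pi^2(S,S')=\tr S+\tr S'-2\tr(S^{1/2}S'S^{1/2})^{1/2}.
\]
We use four known facts.
\begin{enumerate}[({F}1)]
\item If centred random elements $X,X'$ have covariances $S,S'$, then $\Pi^2(S,S')\le\mathbb E\|X-X'\|^2$, with equality for an optimal coupling of $N(0,S)$ and $N(0,S')$ \citep{gelbrich,cuesta}. In particular $\Pi(AA^*,BB^*)\le\|A-B\|_2$.
\item The metric $\Pi$ induces the trace norm topology \citep[Proposition 4]{mpz}.
\item If the $S_i$ are injective, then the barycentre $\Sigma_w$ exists and is unique for every $w\in\Delta$ (\citealp{mpz}; \citealp[Theorem 1]{santoro}).
\item If $T_i$ are bounded, self-adjoint and nonnegative with $\sum w_iT_i=\I$, then any covariance $\Sigma$ is a barycentre of the $T_i\Sigma T_i$ with weights $w$ \citep[Theorem 14]{mpz}.
\end{enumerate}

\section{Characterisation of the kernel dimension}
\begin{thm}\label{thm}
Let $n\ge2$ and $d:\Delta\to\{0,1,2,\dots,\infty\}$. There exist injective covariances $S_1,\dots,S_n$ such that $\dim\ker\Sigma_w=d(w)$ for all $w\in\Delta$ if and only if
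\begin{enumerate}[(i)]
\item $d$ vanishes at the vertices;
\item $d$ is constant on each open edge;
\item for each integer $\ell\ge1$, the set $\{w:d(w)\ge\ell\}$ is $F_\sigma$, that is, a countable union of closed sets.
\end{enumerate}
If these conditions hold, $\omega\in\Delta$, and $\Sigma$ is any covariance with infinite-dimensional image and $\dim\ker\Sigma=d(\omega)$, then the $S_i$ can be chosen so that also $\Sigma_\omega=\Sigma$.
\end{thm}

In particular, for $n\ge3$ every $F_\sigma$ subset of the open simplex is the exact set of weights at which the barycentre of some injective $S_1,\dots,S_n$ fails to be injective. One consequence is that injectivity passes neither from population to sample nor from sample to population. Take $n=3$, let $\omega$ be a point of the open triangle with an irrational coordinate, and sample independently from the law that gives mass $\omega_i$ to $S_i$. If $d$ is infinite at the rational points of the open triangle and zero elsewhere, then the population barycentre is an arbitrary injective covariance, while almost surely all but finitely many empirical barycentres have an infinite-dimensional kernel. If instead $d$ is infinite at $\omega$ and zero elsewhere, then every empirical barycentre is injective and the population barycentre has an infinite-dimensional kernel. By (ii), neither can happen for a law with two atoms.\footnote{The last lines of the proof in \citet{zemel} consider $T_a=\I+aJ$, where $J$ is self-adjoint of norm at most $2$, and assert that $T_a\Sigma T_a$ is injective for $0<|a|\le1/2$. This would give a geodesic that is singular only at its midpoint, contrary to (ii). In fact $T_a$ is invertible for $|a|<1/2$, so that $T_a\Sigma T_a$ has kernel $T_a^{-1}\ker\Sigma$. The theorem of that paper is unaffected, as the values $a=\pm1/2$ suffice for it.}

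For the construction we build the $S_i$ one rank at a time. After $m$ steps all the barycentres have a one-dimensional kernel in a space of dimension $m+1$, and each further step turns this line through an explicit angle that depends on $w$. A kernel survives where the lines converge, and disappears where they keep turning. The main task is to make the angle large near one weight and small on a given set of other weights. We achieve this by passing information around a triangle of indices, which is where three operators are needed. We begin with necessity.

\begin{lem}\label{lem:nec}
If $S_1,\dots,S_n$ are injective, then $d(w)=\dim\ker\Sigma_w$ satisfies (i)--(iii).
\end{lem}
\begin{proof}
Condition (i) is clear. For (ii) we adapt the classical proof that defect numbers are locally constant \citep[see][Chapter 2]{schmudgen}. Give $S_1,S_2$ the weights $1-t,t$, where $0<t<1$. As $S_1^{1/2}S_2^{1/2}$ is injective with dense range, its polar decomposition provides a unitary $U$ such that $A=S_1^{1/2}$ and $A'=S_2^{1/2}U$ satisfy $A^*A'=(S_1^{1/2}S_2S_1^{1/2})^{1/2}$. Thus $\|A-A'\|_2=\Pi(S_1,S_2)$. Put $B_t=(1-t)A+tA'$. By (F1) the objective at $B_tB_t^*$ is at most $t(1-t)\Pi^2(S_1,S_2)$, and by the triangle inequality it is nowhere smaller. Hence $B_tB_t^*$ is the barycentre, and its kernel is $N_t=(\ran B_t)^\perp$.

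Since $A^*A'\ge0$, we have $\|B_tx\|\ge\max\{(1-t)\|Ax\|,t\|A'x\|\}$. So for $h\in N_s$,
\[
|\innprod h{B_tx}|=|\innprod h{(B_t-B_s)x}|\le\frac{|s-t|}{t(1-t)}\|h\|\,\|B_tx\|,\qquad x\in H.
\]
If $|s-t|<t(1-t)$, it follows that no nonzero $h\in N_s$ lies in $\overline{\ran B_t}=N_t^\perp$, and so $\dim N_s\le\dim N_t$. Exchanging $s$ and $t$ shows that $\dim N_t$ is locally constant, which proves (ii).

For (iii), glue optimal couplings to obtain $X\sim N(0,\Sigma_w)$ and $X_i\sim N(0,S_i)$ with $\mathbb E\|X-X_i\|^2=\Pi^2(\Sigma_w,S_i)$, and let $\bar X=\sum w_iX_i$. The minimal value of the objective equals $\mathbb E\|X-\bar X\|^2+\sum w_i\mathbb E\|\bar X-X_i\|^2$. By (F1) the last sum is itself at least the minimal value. Hence $X=\bar X$, and Jensen's inequality gives $\Sigma_w\le\sum_iS_i$. The covariances dominated by a fixed one form a compact set in trace norm, being closed and uniformly approximated by their finite-dimensional compressions. By (F2) and (F3), $w\mapsto\Sigma_w$ is therefore continuous. If $Q_w$ is the projection onto $\ker\Sigma_w$, then
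\[
\psi_m(w)=\sum_{j=0}^m\innprod{Q_we_j}{e_j}=\inf_{t>0}\sum_{j=0}^m\innprod{\exp(-t\Sigma_w)e_j}{e_j}
\]
is upper semicontinuous and increases to $d(w)$. Thus $\{d\ge\ell\}$ is the union of the closed sets $\{\psi_m\ge\ell-1/2\}$.
\end{proof}

We turn to the construction, for which $\omega\in\Delta$ is fixed. Let $H_m$ be the span of $e_0,\dots,e_m$ and $\I_m$ the projection onto it. Operators on $H_m$ are extended by zero to $H$. A \emph{stage of order $m$} consists of covariances $S_i$ on $H_m$ and vectors $\nu_i\in H_m$, which do not depend on $w$, together with linear maps $A_i(w):\R^m\to H_m$ and a vector $z(w)\in H_m$, which are continuous in $w\in\Delta$. Writing $B=\sum w_iA_i$, we require for all $w\in\Delta$ and all $i$ that
\begin{enumerate}[(a)]
\item $A_iA_i^*=S_i$, and $P_i=B^*A_i$ is symmetric and positive definite;
\item the operators $T_i=A_iP_i^{-1}A_i^*$ satisfy $\sum w_iT_i=\I_m-zz^*$;
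\item $S_i\nu_i=0$, and $\beta_i=\innprod z{\nu_i}>0$.
\end{enumerate}
By (a), $A_i$ and $B$ have rank $m$ and $T_iB=A_i$. By (b) and (c), $zz^*B=0$ and $z\ne0$. Thus, within $H_m$,
\[
\ran B=z^\perp,\qquad\ran A_i=\nu_i^\perp.
\]
Applying (F4) to the operators $T_i+zz^*+\I-\I_m$ shows that
\[
G(w)=BB^*
\]
is a barycentre of the $S_i$ with weights $w$. Condition (b) is a dual certificate of the kind used for semidefinite relaxations of Procrustes and multimarginal problems \citep{bandeira,dandapanthula}; see also \citet{yun} for barycentres expressed through aligned factors.

There is a stage of order $0$, with $S_i=0$ and $z=\nu_i=e_0$. Multiplying $\nu_i$ by a positive constant gives another stage, in which $\beta_i$ is multiplied by that constant. The next lemma raises the order at all weights simultaneously.

\begin{lem}\label{lem:step}
Consider a stage of order $m$ and constants $c_i>0$, $\sigma_i\ge0$. Put $e=e_{m+1}$ and define the following functions of $w$:
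\[
p_i=\frac{c_iw_i}{\sum_jc_jw_j},\qquad x_i=\frac{\sigma_i}{\beta_i},\qquad\bar x=\sum_ip_ix_i,\qquad\kappa^2=1-\sum_i\frac{p_ix_i^2}{1+x_i\bar x}.
\]
The last expression is positive on $\Delta$, and we take $\kappa>0$. For every sufficiently small $\lambda>0$ there is a stage of order $m+1$, marked by primes, with $\nu_i'=\nu_i-\sigma_ie$ and
\begin{equation}\label{eq:eig}
G'(\omega)=G(\omega)+\lambda\varphi\varphi^*\quad\text{for a unit vector }\varphi\in\ker G(\omega).
\end{equation}
As $\lambda\to0$, uniformly on $\Delta$,
\begin{equation}\label{eq:step}
S_i'\to S_i,\qquad G'\to G,\qquad z'\to\kappa(z-\bar xe),\qquad\beta_i'\to\kappa(\beta_i+\sigma_i\bar x).
\end{equation}
\end{lem}
\begin{proof}
We first write down the configuration corresponding to $\lambda=0$, and then perturb it.

\emph{The limiting configuration.} With $C=\sum c_jw_j$, set
\[
r_i=c_i(e+x_iz),\qquad y=C\Big(e+\frac{\bar xz}{\|z\|^2}\Big),\qquad y_i=r_i+T_iy.
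\]
Both $r_i$ and $y$ are orthogonal to $\ran B$, and $\innprod{r_i}y=Cc_i(1+x_i\bar x)>0$. By (b), $\sum w_iy_i=C(e+\bar xz)+(\I_m-zz^*)y=y$. Appending a column to $A_i$ and to $B$, define
\[
X_i^0=[A_i,y_i],\qquad Y^0=[B,y]=\sum_iw_iX_i^0,\qquad T_i^0=T_i+\frac{r_ir_i^*}{\innprod{r_i}y}.
\]
Then $T_i^0\ge0$ and $T_i^0Y^0=X_i^0$. The map $X_i^0$ is injective because $\innprod{y_i}e=c_i$. Hence $(Y^0)^*X_i^0=(Y^0)^*T_i^0Y^0$ is symmetric and positive definite. As $T_i^0$ has rank at most $m+1$, the injective map $(T_i^0)^{1/2}Y^0$ has the same range as $T_i^0$, and therefore
\begin{equation}\label{eq:T0}
T_i^0=X_i^0\big((Y^0)^*X_i^0\big)^{-1}(X_i^0)^*.
\end{equation}
The symmetric operator
\[
D^0=\I_{m+1}-\sum_iw_iT_i^0=zz^*+ee^*-\sum_ip_i\frac{(e+x_iz)(e+x_iz)^*}{1+x_i\bar x}
\]
has range in the span of $z$ and $e$, and annihilates $y$. It is thus a multiple of $(z-\bar xe)(z-\bar xe)^*$, and the coefficient of $zz^*$ identifies the multiple as $\kappa^2$. The coefficient of $ze^*$ gives $\kappa^2\bar x=\sum p_ix_i/(1+x_i\bar x)$, so $\kappa^2>0$ when $\bar x>0$. When $\bar x=0$, all the $p_ix_i$ vanish and $\kappa^2=1$. Hence $D^0=\zeta\zeta^*$, where $\zeta=\kappa(z-\bar xe)$ is continuous and nowhere zero.

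\emph{The perturbed problem.} Let $a_i=y_i(\omega)$ and, for $\epsilon>0$, let $S_i'=S_i+\epsilon a_ia_i^*$. The inner products $\innprod{y_i}e=c_i$ and $\innprod{y_i}{\nu_i}=c_i\sigma_i$ do not depend on $w$. This shows that $S_i'\nu_i'=0$ and that $y_i-a_i\in\ran A_i$. Write $y_i=a_i+A_iu_i^0$, where $u_i^0$ is continuous in $w$ and $u_i^0(\omega)=0$. Our unknown is an $n$-tuple $\xi$ of skew-symmetric matrices of size $m+1$. Put $E=\operatorname{diag}(1,\dots,1,\epsilon)$ and
\begin{gather*}
\xi_i=\begin{pmatrix}\Omega_i&u_i\\-u_i^*&0\end{pmatrix},\qquad
\Gamma_i=\begin{pmatrix}\Omega_i&u_i^0+u_i\\-\epsilon(u_i^0+u_i)^*&0\end{pmatrix},\\
X_i=[A_i,a_i]\exp\Gamma_i,\qquad Y=\sum_iw_iX_i.
\end{gather*}
Since $\Gamma_iE+E\Gamma_i^*=0$, we have $\exp(\Gamma_i)E\exp(\Gamma_i^*)=E$, so that $X_iEX_i^*=S_i'$ for every $\xi$. We shall solve the equations
\begin{equation}\label{eq:Phi}
\Phi_i:=Y^*X_i-X_i^*Y+\sum_jw_j\xi_j=0,\qquad i=1,\dots,n.
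\end{equation}
Here $\Phi$ takes values in the same space as $\xi$, and it is also defined at $\epsilon=0$. Because $\sum w_i\Phi_i=\sum w_j\xi_j$, the equations say that $\sum w_j\xi_j=0$ and that every $Y^*X_i$ is symmetric. They hold at $\epsilon=0$, $\xi=0$, where $X_i=X_i^0$.

We claim that the derivative $\mathcal J(w)$ of $\Phi$ with respect to $\xi$ at that point is invertible for every $w\in\Delta$. Let $(\Omega_i,u_i)_{i\le n}$ be in its kernel. Then $\sum w_i\Omega_i=0$, $\sum w_iu_i=0$, and the derivative of each $Y^*X_i$ in this direction is symmetric. When $\epsilon=0$ the first $m$ columns of $X_i$ are $A_i\exp\Omega_i$. The upper left block of that derivative is therefore $V^*A_i+P_i\Omega_i$, where $V=\sum w_jA_j\Omega_j$. Its product with the skew-symmetric $\Omega_i$ has trace zero, which reads
\begin{equation}\label{eq:trace}
\tr(V^*A_i\Omega_i)=\|P_i^{1/2}\Omega_i\|_2^2.
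\end{equation}
Together with (b), this gives
\[
\sum_iw_i\|P_i^{-1/2}A_i^*V-P_i^{1/2}\Omega_i\|_2^2
=\sum_iw_i\tr(V^*T_iV)-\tr(V^*V)=-\|V^*z\|^2.
\]
Both sides must vanish. Thus $V=B\Omega$ for some matrix $\Omega$, and $P_i\Omega_i=A_i^*V=P_i\Omega$ whenever $w_i>0$. It follows that $\Omega=\sum w_i\Omega_i=0$ and $V=0$. By \eqref{eq:trace} all the $\Omega_i$ vanish, including those with $w_i=0$.

The derivative of $X_i$ is now $[0,A_iu_i]$, and symmetry of the off-diagonal blocks reads $P_iu_i=A_i^*v$, where $v=\sum w_jA_ju_j$. Hence $v=\sum w_iT_iv=v-zz^*v$, so $v=Bu$ for some $u$. Then $u_i=u$ for all $i$, and $u=\sum w_iu_i=0$. This proves the claim.

The functions $\Phi$ and $\partial_\xi\Phi$ are jointly continuous in $(\xi,\epsilon,w)$, and $\Delta$ is compact. So there is a closed ball about $0$ that $\xi\mapsto\xi-\mathcal J(w)^{-1}\Phi$ maps into itself with Lipschitz constant at most $1/2$, for all $w$ and all small $\epsilon$. The fixed point solves \eqref{eq:Phi}, is continuous in $w$, and tends to zero uniformly as $\epsilon\to0$. At $w=\omega$ it is zero for every $\epsilon$, since there $\xi=0$ gives $\Gamma_i=0$ and $X_i=X_i^0$.

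\emph{The new stage.} Take this solution and set $A_i'=X_iE^{1/2}$. Then (a) holds for small $\epsilon$, and $T_i'=X_i(Y^*X_i)^{-1}X_i^*\to T_i^0$ uniformly by \eqref{eq:T0}. The symmetric operator $D=\I_{m+1}-\sum w_iT_i'$ annihilates the hyperplane $\ran Y$ of $H_{m+1}$, and tends uniformly to $\zeta\zeta^*$. For small $\epsilon$ it therefore equals $z'z'^*$, where $z'=D\zeta/\innprod{D\zeta}\zeta^{1/2}\to\zeta$. This is (b), and (c) follows from $\innprod\zeta{\nu_i'}=\kappa(\beta_i+\sigma_i\bar x)>0$. Finally $G'=YEY^*\to G$ uniformly, and $G'(\omega)=G(\omega)+\epsilon y(\omega)y(\omega)^*$. Setting $\lambda=\epsilon\|y(\omega)\|^2$ completes the proof.
\end{proof}

Fix $\delta>0$ and a set $\Lambda\subset(0,\infty)$ with infimum zero. A \emph{step} is an application of Lemma~\ref{lem:step}, possibly followed by a rescaling of the $\nu_i'$. A \emph{chain} is a finite or infinite sequence of steps that starts from the stage of order $0$ and obeys two rules, in which superscripts denote the order. First, the steps use distinct values $\lambda\in\Lambda$. Second, for all $i$ and $w$,
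\begin{equation}\label{eq:small}
\|S_i^{m+1}-S_i^m\|_1\le2^{-m-1}g_m,\qquad\|G^{m+1}(w)-G^m(w)\|_1\le2^{-m-1}g_m,
\end{equation}
where $g_m$ is the infimum of $\delta$ and of all nonzero eigenvalues of the $S_j^l$ and $G^l(v)$ with $j\le n$, $l\le m$ and $v\in\Delta$. We have $g_m>0$ because each $G^l$ is continuous and of constant rank on $\Delta$. Both rules are met by every sufficiently small $\lambda\in\Lambda$. A finite chain can thus be continued with any $c_i$ and $\sigma_i$, and with arbitrarily small errors in \eqref{eq:step}.

We say that a step \emph{hits} $w$ if $|\innprod{\hat z'(w)}e|>1/2$. The weights hit by a step form an open subset of $\Delta$. By \eqref{eq:step}, the tangent of the angle between $z$ and $z'$ tends to $\bar x/\|z\|$, which we call the \emph{slope} of the step. For small $\lambda$, the step hits every weight at which the slope is at least $1$, and $\|\hat z'-\hat z\|$ is at most the slope plus a uniformly small error.

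\begin{lem}\label{lem:limit}
Along an infinite chain, the limits $S_i=\lim S_i^m$ and $G(w)=\lim G^m(w)$ exist in trace norm, $\tr S_i\le\delta$, and $G(w)$ is a barycentre of the $S_i$ with weights $w$. The nonzero eigenvalues of $G(\omega)$ are simple and belong to $\Lambda$. Moreover:
\begin{enumerate}[(1)]
\item if $\hat z^m(w)$ converges, then $\dim\ker G(w)=1$;
\item if infinitely many steps hit $w$, then $G(w)$ is injective;
\item if $|\innprod{\hat\nu_i^m}{e_m}|>1/2$ for infinitely many $m$, then $S_i$ is injective.
\end{enumerate}
\end{lem}
\begin{proof}
The opening assertions follow from \eqref{eq:small}, (F2) and \eqref{eq:eig}. Fix $w$ and let $h\in\ker G(w)$. As $g_m$ is nonincreasing, $\|G^mh\|\le2^{-m}g_m\|h\|$. The projection of $h$ onto $\ran G^m$, which is $\I_mh-\innprod h{\hat z^m}\hat z^m$, therefore has norm at most $2^{-m}\|h\|$. Consequently
\begin{equation}\label{eq:kernel}
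\innprod h{\hat z^m}\hat z^m\to h.
\end{equation}
If $\hat z^m\to u$, then $h$ is a multiple of $u$, and $Gu=\lim G^m\hat z^m=0$. This proves (1). In general, \eqref{eq:kernel} implies that $|\innprod h{\hat z^m}|\to\|h\|$ and, since $e_m\to0$ weakly, that $\innprod h{\hat z^m}\innprod{\hat z^m}{e_m}\to0$. Under the hypothesis of (2) this forces $h=0$. The same argument with $S_i^m$ and $\nu_i^m$ in place of $G^m$ and $z^m$ proves (3).
\end{proof}

The slopes available at a given stage are governed by the functions $\beta_i$. The next lemma lets us overwrite one of them while barely moving the kernel. We call such a step a \emph{transfer} $j\to i$.

\begin{lem}\label{lem:transfer}
Let $i\ne j$ and let $K\subset\Delta$ be a compact set on which $w_j>0$. Let $q$ be either the constant $1$, or $w_j/(w_j+bw_k)$ for some $b>0$ and $k\notin\{i,j\}$. Any finite chain can be continued by one step for which $z'-z$ and $\beta_i'-q/\beta_j$ are as small as we wish, uniformly on $K$, and $|\innprod{\hat\nu_i'}e|>1/2$.
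\end{lem}
\begin{proof}
For $M,\tau>0$ take $\sigma_j=\tau$, $\sigma_i=M/\tau$, and all other $\sigma_l$ zero. Take $c_j=1$, take $c_k=b$ if $q$ is of the second form, and let all other $c_l$ equal $\tau^3$. As $\tau\to0$ with $M$ fixed, uniformly on $K$,
\[
p_j\to q,\qquad p_i=O(\tau^3),\qquad\frac{\bar x}\tau\to\frac q{\beta_j},\qquad0\le1-\kappa^2\le p_ix_i^2+p_jx_j^2=O(\tau).
\]
The limits of $z'$ and $\beta_i'$ in \eqref{eq:step} thus tend to $z$ and $\beta_i+Mq/\beta_j$, and the direction of $\nu_i'=\nu_i-(M/\tau)e$ tends to $-e$. Divide $\nu_i'$ by $M$, and choose first $M$ large, then $\tau$ small, then $\lambda$ small.
\end{proof}

A transfer takes a reciprocal. When a cycle of odd length is traversed twice, each of its edges is therefore used once with each exponent $\pm1$, and we are free to choose with which exponent a factor $q$ enters. We use this to manufacture peak functions. The \emph{cost on $K$} of finitely many steps is the sum over these steps of $\sup_K\|\hat z'-\hat z\|$, and is zero if $K$ is empty.

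\begin{lem}\label{lem:sep}
Let $|F|\ge2$, and let $K\subset\Delta_F$ and $L\subset\Delta$ be disjoint compact sets. If $|F|=2$, assume also that $L\cap\Delta_F=\emptyset$. Any finite chain can be continued by finitely many steps, of arbitrarily small cost on $K$, so that every point of $L$ is hit by one of the new steps.
\end{lem}
\begin{proof}
There are three phases, each of arbitrarily small cost on $K$. After each phase, the points of $L$ not yet hit by a new step form a compact set.

\emph{Weights that vanish somewhere in $F$.} For each $k\in F$ in turn, make a step with $\sigma_k=0$, and with $\sigma_i=\sigma$ and $c_i=1$ for $i\ne k$. On $\{w_k=0\}$ the slope is $\sigma\|z\|^{-1}\sum_iw_i/\beta_i$, regardless of $c_k$, and we choose $\sigma$ so that this is at least $1$. On $K$ the slope tends uniformly to zero as $c_k\to\infty$, and we choose $c_k$ large.

\emph{Weights in $\Delta_F$.} Let $L'$ be the set of remaining points of $L$ that lie in the closure of $\Delta_F$. It is a compact subset of $\Delta_F$. If it is empty there is nothing to do. Otherwise $|F|\ge3$, and we may assume that $1,2\in F$. For $v\in L'$ and $w\in\Delta_F$ put $t_i=w_i/v_i$, $i\in F$, and
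\[
f_v(w)=\prod_{k\in F\setminus\{1,2\}}\frac{8t_1t_2t_k}{(t_1+t_2)(t_2+t_k)(t_k+t_1)}.
\]
By the inequality of arithmetic and geometric means, $0<f_v\le1$, with equality exactly when all the $t_i$ coincide, that is, at $w=v$. Choose $\gamma_v\in(0,1)$ with $f_v\le\gamma_v^2$ on $K$. Finitely many of the sets $\{f_v>\gamma_v\}$ cover $L'$, and these sets do not depend on the chain. So it suffices to fix $v$, write $f=f_v$ and $\gamma=\gamma_v$, and show that from any finite chain we can hit $L'\cap\{f>\gamma\}$ at arbitrarily small cost on $K$.

Let $W=K\cup L'$, and let $z$ and $\beta=\beta_1$ refer to the current stage. For $k\in F\setminus\{1,2\}$ put
\[
q_1=\frac{t_1}{t_1+t_k},\qquad q_2=\frac{t_k}{t_k+t_2},\qquad q_3=\frac{t_2}{t_2+t_1},
\]
and apply Lemma~\ref{lem:transfer} on $W$ six times, as follows. The last row is the function being approximated by the overwritten $\beta_i$.
\[
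\renewcommand{\arraystretch}{2}
\begin{array}{c|cccccc}
j\to i&1\to2&2\to k&k\to1&1\to2&2\to k&k\to1\\\hline
q&q_1&1&q_2&1&q_3&1\\
\text{new }\beta_i&\dfrac{q_1}\beta&\dfrac\beta{q_1}&\dfrac{q_1q_2}\beta&\dfrac\beta{q_1q_2}&\dfrac{q_1q_2q_3}\beta&\dfrac\beta{q_1q_2q_3}
\end{array}
\]
All these functions are continuous and positive on $W$, so the accumulated error is small if the individual errors are. Do this for each $k$ in succession, repeat the whole procedure $N$ times, and rescale $\nu_1$ to account for the factors of $8$. For any given $N$ we reach, at arbitrarily small cost on $W$, a stage whose $\tilde z$ and $\tilde\beta_1$ are as close as we wish on $W$ to $z$ and $\beta/f^N$. We can therefore arrange that
\[
M^{-1}f^N\le\frac{w_1}{\tilde\beta_1\|\tilde z\|}\le Mf^N\qquad\text{on }W,
\]
where $M$ depends on $W$, $z$ and $\beta$, but not on $N$. Now make a step with all $c_i=1$, with $\sigma_1=M\gamma^{-N}$, and with the other $\sigma_i$ zero. Its slope is $\sigma_1w_1/(\tilde\beta_1\|\tilde z\|)$. This is at least $1$ on $L'\cap\{f>\gamma\}$ and at most $M^2\gamma^N$ on $K$, so a large $N$ does what is required.

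\emph{The other weights.} On the compact set that remains, $\sum_{j\notin F}w_j$ is bounded away from zero. Make a step with all $c_i=1$, with $\sigma_j=\sigma$ for $j\notin F$, and with $\sigma_j=0$ for $j\in F$. The slope vanishes on $K$, and is at least $1$ on the remaining set if $\sigma$ is large.
\end{proof}

\begin{lem}\label{lem:block}
Let $Z$ be either an open edge $\Delta_F$, or a nonempty $F_\sigma$ subset of a face $\Delta_F$ with $|F|\ge3$. There is an infinite chain whose limits $S_i$ are injective, and for which $\dim\ker G(w)$ equals $1$ on $Z$ and $0$ on $\Delta\setminus Z$.
\end{lem}
\begin{proof}
We first find pairs $(K_s,L_s)_{s\ge1}$ as in Lemma~\ref{lem:sep} such that each point of $Z$ lies in all but finitely many $K_s$, and each point of $\Delta\setminus Z$ lies in infinitely many $L_s$. If $Z$ is an open edge, then both $Z$ and $\Delta\setminus Z$ are increasing unions of compact sets, and these will do.

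Otherwise, write $Z$ as an increasing union of nonempty compact sets $Z_l$, and let $\rho_l(w)=1/\operatorname{dist}(w,Z_l)\in(0,\infty]$ for $w\in\Delta$. Enumerate as $(L_s,U_s)_{s\ge1}$ the pairs
\[
\big(\{r\le\rho_l\le r+1\},\ \{r-1<\rho_l<r+2\}\big),\qquad l=1,2,\dots,\quad r=0,1,\dots,
\]
and put $K_s=Z_s\setminus U_s$. Then $K_s$ and $L_s$ are compact and disjoint. A point outside $Z$ belongs to at least one $L_s$ for each $l$. A point of $Z_{l_0}$ belongs to no $U_s$ with $l\ge l_0$, and to at most three for each $l<l_0$, so it lies in all but finitely many $K_s$.

Now build the chain in rounds. In round $s$, hit all of $L_s$ using Lemma~\ref{lem:sep}. Then, for each $i=1,\dots,n$, apply Lemma~\ref{lem:transfer} on $K_s$ with $q=1$ and some $j\in F\setminus\{i\}$. Do this so that the whole round costs at most $2^{-s}$ on $K_s$. For $w\in Z$ the increments of $\hat z^m(w)$ are then summable, every $w\notin Z$ is hit infinitely often, and the hypothesis of Lemma~\ref{lem:limit}(3) holds for every $i$. Lemma~\ref{lem:limit} gives the conclusion.
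\end{proof}

\begin{proof}[Proof of main theorem]
Necessity is Lemma~\ref{lem:nec}. Suppose that (i)--(iii) hold, and let $\omega$ and $\Sigma$ be as in the statement; such a $\Sigma$ exists for every $\omega$. Let $\alpha$ range over the pairs $(\ell,F)$, with $\ell\ge1$ an integer, for which $Z_\alpha=\{w\in\Delta_F:d(w)\ge\ell\}$ is nonempty. Then $d$ is the sum of the indicator functions of the $Z_\alpha$, and by (i)--(iii) Lemma~\ref{lem:block} applies to each of them.

Being compact and of infinite rank, $\Sigma$ has infinitely many distinct positive eigenvalues, which accumulate only at zero. Choose pairwise disjoint infinite sets $\Lambda_\alpha$ of them, and numbers $\delta_\alpha>0$ with finite sum. Apply Lemma~\ref{lem:block} to $Z_\alpha$, using $\Lambda_\alpha$ and $\delta_\alpha$, to obtain injective covariances $S_i^\alpha$ with barycentres $G^\alpha(w)$. The nonzero eigenvalues of $G^\alpha(\omega)$ are simple and lie in $\Lambda_\alpha$. Let $R$ be an injective diagonal operator, possibly on a space of finite or zero dimension, whose eigenvalues are the positive eigenvalues of $\Sigma$ left over, counted with multiplicity. Define
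\[
S_i=R\oplus\bigoplus_\alpha S_i^\alpha,\qquad i=1,\dots,n.
\]
These operators are injective, and they are trace-class since $\tr S_i^\alpha\le\delta_\alpha$.

For any covariance $S$ on the direct sum, projecting an optimal coupling onto the summands and using (F1) shows that $\Pi^2(S,S_i)$ is at least the sum of the squared distances between corresponding diagonal blocks. If $S$ is block diagonal, independent optimal couplings of the blocks give equality. The barycentre, which is unique by (F3), is therefore
\[
\Sigma_w=R\oplus\bigoplus_\alpha G^\alpha(w),
\]
and its kernel has dimension $d(w)$. Finally, $\Sigma_\omega$ and $\Sigma$ have the same positive eigenvalues with the same multiplicities, and kernels of the same dimension. Some unitary map from the direct sum onto $H$ thus carries $\Sigma_\omega$ to $\Sigma$, and conjugating the $S_i$ by this map completes the proof.
\end{proof}

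\end{document}
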